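# Testing independence by looking for a subsequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Batu, Fischer, Fortnow, Kumar, Rubinfeld, and White proved that independence of a distribution over $[n]\times[m]$, $m\le n$, can be tested with $\tilde O(n^{2/3}m^{1/3}\mathrm{poly}(\epsilon^{-1}))$ samples, and gave a matching lower bound. We give short, self-contained proofs of both statements, with no logarithmic factors. Our test writes down a word from one batch of samples and checks whether it is a subsequence of a second batch. It estimates neither marginal and calls no other test. Its analysis is Chebyshev's inequality for a sum of independent waiting times.

The same argument tests identity to an explicit distribution over $[n]$ with $O(\sqrt n\,\mathrm{poly}(\epsilon^{-1}))$ samples.

## 1 Introduction

Nora runs a library system and wonders whether the branch at which a book is borrowed has anything to do with the book. She has millions of titles, and most of them never appear in her records. Now and then, though, a title appears twice, and sometimes both loans come from one branch. How can she tell whether this happens more often than it should?

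In general, we receive independent samples of a distribution $A$ over $[n]\times[m]$, where $m\le n$. We must output PASS if $A$ is a product distribution, and FAIL if its $L_1$ distance from every product distribution exceeds $\epsilon$. The main result of Batu et al. [2, Theorems 21 and 25] is that $\tilde O(n^{2/3}m^{1/3}\mathrm{poly}(\epsilon^{-1}))$ samples suffice, and that $\Omega(n^{2/3}m^{1/3})$ are needed for $\epsilon=1/6$. Their algorithm combines bucketing, sieves, and several earlier tests.

Diakonikolas and Kane [7] determined the exact order, $n^{2/3}m^{1/3}\epsilon^{-4/3}+\sqrt{nm}\,\epsilon^{-2}$, and theirs is the simplest earlier proof we know. Their algorithm has three layers. It flattens both marginals using preliminary samples, compares two $L_2$ norms, and then calls the closeness test of Chan, Diakonikolas, Valiant, and Valiant [4], which rests on a fourth-moment calculation for Poisson counts. Later tests [6, 11, 16] also flatten both marginals or learn weights for them. The lower bound was proved by Levi, Ron, and Rubinfeld [12] for $n=\Omega(m\log m)$, and in general in [7] by estimating mutual information.

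**Our results.** We give a test (Section 3) that uses
$$O\big(n^{2/3}m^{1/3}\epsilon^{-4/3}+m\epsilon^{-4}\big)$$
samples. It needs none of the three layers above, no Poissonization, and no division into heavy and light elements. The identity test of [2] comes as a by-product (Section 4). We also prove a lower bound of $\Omega(\min\{n,\,n^{2/3}m^{1/3}\epsilon^{-4/3}\})$ for all $n\ge m\ge2$ and $\epsilon\le1/4$ (Section 5).

These bounds contain the main result of [2] in full. They match up to a constant factor for fixed $\epsilon\le 1/4$, and throughout the range $(m/n)^{1/4}\le\epsilon\le1/4$. For smaller $\epsilon$, our polynomial in $\epsilon^{-1}$ is worse than that of [7].

**Overview of our techniques.** Split the samples into disjoint pairs that share their first coordinate. Once the first coordinates are fixed, the pairs are independent. Each consists of two draws from a conditional distribution $r$ over $[m]$, and we want to know whether $r$ equals the second marginal $q$.

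Suppose a pair scores $1/q(j)$ when both draws equal $j$, and $0$ when they differ. Its expected score is $1$ if $r=q$, and is always at least $1+|r-q|^2$. We do not know $1/q(j)$, but it is exactly the expected time we must wait for $j$ in fresh samples, so we use the waiting time as the score. The total score is then the time it takes for the common values of the agreeing pairs to appear as a subsequence.

The exponents are visible already. With $s\le n$ samples there are at least about $s^2/n$ pairs, and dependence adds about $\epsilon^2s^2/n$ to the total. The standard deviation is $O(\sqrt{ms})$. These balance at $s=n^{2/3}m^{1/3}\epsilon^{-4/3}$.

Several ingredients have precedents. For conditional independence, Canonne, Diakonikolas, Kane, and Stewart [3] condition on one coordinate, and Seyfried, Sen, and Tomamichel [14] pair samples that share a coordinate. Comparing the responses of neighboring samples underlies Chatterjee's coefficient [5] and its categorical version [10]. The score $1/q(j)$ for an agreement appears in [15]. Waiting times are a classical way to estimate reciprocal probabilities [9], and have been used for entropy estimation [1]. We also mix with the uniform distribution, as Goldreich does in [8]. To our knowledge, the subsequence test and the resulting proof are new.

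For the lower bound we take the randomly chosen heavy and light rows of [7], and apply the standard $\chi^2$ method with paired signs, as in Paninski [13]. Our contribution there is only the short calculation.

## 2 Some elementary tools

We use the terminology of [2]. The coordinates of a sample are its *prefix* and *suffix*, and $\pi_1A,\pi_2A$ are their distributions. We write $A_i$ for the distribution of the suffix given prefix $i$, with $A_i=\pi_2A$ if that prefix has probability zero. The $L_1$ norm is $|\cdot|$, and $U$ is the uniform distribution on the set at hand. We call $A$ *independent* if $A=\pi_1A\times\pi_2A$, and *$\epsilon$-far* if its distance from every independent distribution exceeds $\epsilon$. Throughout, $0<\epsilon\le2$.

Our tests have constant error probability. A majority vote over $O(\log(1/\delta))$ runs reduces it to $\delta$.

### 2.1 The $\chi^2$ divergence

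For distributions $r,q$ with $q$ positive, let
$$\chi^2(r,q)=\sum_j\frac{(r(j)-q(j))^2}{q(j)}=\sum_j\frac{r(j)^2}{q(j)}-1 .$$
By Cauchy–Schwarz, the first expression is at least $|r-q|^2$. The second shows that $1+\chi^2$ is multiplicative over product distributions.

### 2.2 Smoothing

Given $A$ over $[n]\times[m]$, define $B$ by taking a sample of $A$ and, with probability $1/2$, replacing its suffix by a uniform element of $[m]$. Put
$$p_i=(\pi_1A)(i),\qquad q=\pi_2B=\frac{\pi_2A+U}{2},\qquad r_i=B_i=\frac{A_i+U}{2},\qquad d_i=|r_i-q|.$$
Then $q(j)\ge1/(2m)$ for all $j$, and $d_i=|A_i-\pi_2A|/2\le1$. If $A$ is independent, then $r_i=q$ for all $i$. If $A$ is $\epsilon$-far, then
$$\sum_ip_id_i=\tfrac12\,|A-\pi_1A\times\pi_2A|\ge\epsilon/2. \tag{1}$$

## 3 Testing independence

We first examine a single pair, and then show that a sample contains enough useful pairs.

### 3.1 The waiting time of one pair

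**Lemma 1** *Let $r,q$ be distributions over $[m]$ with $q(j)\ge1/(2m)$ for all $j$. Take two independent samples of $r$. If they differ, let $W=0$. If both equal $j$, sample $q$ until $j$ appears, and let $W$ be the number of samples of $q$ taken. Then*
$$\mathrm E[W]=1+\chi^2(r,q),\qquad \mathrm{Var}[W]\le4m\,\mathrm E[W].$$

PROOF: The wait for $j$ is geometric, with mean $1/q(j)$ and second moment at most $2/q(j)^2\le4m/q(j)$. Multiply by $r(j)^2$ and sum over $j$. ■

### 3.2 The supply of pairs

**Lemma 2** *Let $N_i$ count the occurrences of $i$ in $s\ge2$ independent samples of a distribution $p$ over $[n]$. Let $d_1,\dots,d_n\in[0,1]$ and $D=\sum_i\lfloor N_i/2\rfloor d_i^2$. Then*
$$\mathrm E[D]\ge\frac{s^2}{6(n+s)}\Big(\sum_ip_id_i\Big)^2,\qquad \mathrm{Var}[D]\le s.$$

PROOF: We have $\lfloor N_i/2\rfloor\ge N_i/3$ unless $N_i=1$. Since $(1-x)^k\le1/(1+kx)$ for $x\in[0,1]$,
$$\mathrm E\lfloor N_i/2\rfloor\ge\frac{sp_i\big(1-(1-p_i)^{s-1}\big)}{3}\ge\frac{s(s-1)p_i^2}{3(1+(s-1)p_i)}\ge\frac{s^2p_i^2}{6(1+sp_i)} .$$
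By Cauchy–Schwarz, $\sum_ip_i^2d_i^2/(1+sp_i)\ge(\sum_ip_id_i)^2/(n+s)$. This gives the first bound.

Changing one sample lowers one term of $D$ by at most $1$ and raises another by at most $1$, so it changes $D$ by at most $1$. Revealing the samples one at a time therefore writes $D-\mathrm E[D]$ as a sum of $s$ martingale differences in $[-1,1]$. These are uncorrelated, which gives the second bound. ■

### 3.3 Combining the two

**Theorem 3** *There is an algorithm that, given samples of a distribution $A$ over $[n]\times[m]$: (1) outputs PASS with probability at least $0.96$ if $A$ is independent, and (2) outputs FAIL with probability at least $0.96$ if $A$ is $\epsilon$-far. It takes $O(n^{2/3}m^{1/3}\epsilon^{-4/3}+m\epsilon^{-4})$ samples, which is $O(n^{2/3}m^{1/3}\epsilon^{-4})$ when $m\le n$.*

PROOF: Set
$$K=1440^2\,m/\epsilon^4,\qquad s=\big\lceil\max\{K,\;n^{2/3}K^{1/3}\}\big\rceil,\qquad \Delta=10\sqrt{ms}.$$
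Since $s\ge360^2m$, we have $3600m\le\Delta\le s/36$. Let $B,p_i,q,r_i,d_i$ be as in Section 2.2.

> **Algorithm** *TestBySubsequence*$(A,n,m,\epsilon)$
>
> (1) Take $s$ samples of $B$.
>
> (2) Among the samples with each prefix, pair the first with the second, the third with the fourth, and so on. Let $t$ be the total number of pairs.
>
> (3) Go through the pairs in the order they were formed. Whenever the two suffixes agree, append their common value to an initially empty word $w$.
>
> (4) Take $\lfloor t+\Delta\rfloor$ new samples of $B$. If $w$ is a (not necessarily contiguous) subsequence of their suffixes, then PASS. Otherwise FAIL.

As $t\le s/2$, the algorithm takes at most $2s$ samples.

For the analysis, extend the suffixes in step (4) to an infinite sequence of independent samples of $q$. Search it for the letters of $w$ in turn, each search starting just after the previous one ends. If $T$ is the total number of terms read, the algorithm passes exactly when $T\le t+\Delta$.

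Condition on the prefixes in step (1). This fixes their counts $N_i$ and the pairing, and leaves the suffixes independent. Each search reads fresh samples. Thus $T$ is a sum of $t$ independent variables as in Lemma 1, of which $\lfloor N_i/2\rfloor$ have $r=r_i$. Under this conditioning,
$$\mathrm E[T]=t+\mu,\qquad \mathrm{Var}[T]\le2ms+4m\mu,\qquad\text{where }\ \mu=\sum_i\lfloor N_i/2\rfloor\,\chi^2(r_i,q).$$

If $A$ is independent, then $\mu=0$. By Chebyshev's inequality, the algorithm outputs FAIL with probability at most $2ms/\Delta^2=0.02$.

Now let $A$ be $\epsilon$-far. Since $\chi^2(r_i,q)\ge d_i^2$, we have $\mu\ge D$, with $D$ as in Lemma 2. Our choice of $s$ ensures $s^{3/2}\ge\sqrt K\max\{n,s\}$. So by Lemma 2 and inequality (1),
$$\mathrm E[D]\ge\frac{\epsilon^2s^2}{24(n+s)}\ge\frac{\epsilon^2\sqrt{Ks}}{48}=3\Delta .$$
By Chebyshev's inequality, the prefixes give $\mu\ge2\Delta$ except with probability $s/\Delta^2\le0.01$. For such prefixes, passing requires $T$ to fall at least $\mu/2$ below its mean. This has probability at most
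$$\frac{4(2ms+4m\mu)}{\mu^2}\le\frac{2ms}{\Delta^2}+\frac{8m}{\Delta}\le0.03 .$$
Altogether the algorithm passes with probability at most $0.04$. ■

## 4 Testing against an explicit distribution

The second problem of [2] is handled by folding $[n]$ into a rectangle. This section is not needed for the main result, and the optimal bound here is known to be $O(\sqrt n\,\epsilon^{-2})$ (see [7]).

**Corollary 4** *There are a constant $c>0$ and an algorithm that, given $\epsilon\le1$, an explicit distribution $Y$ over $[n]$, and $O(\sqrt n\,\epsilon^{-3})$ samples of $X$, with probability at least $0.9$: (1) outputs PASS if $|X-Y|\le c\epsilon^3/\sqrt n$, and (2) outputs FAIL if $|X-Y|>2\epsilon$.*

PROOF: Embed $[n]$ in $[a]\times[b]$, where $a=\lceil\sqrt n/\epsilon\rceil$ and $b=\lceil\epsilon\sqrt n\rceil$. With $p=\pi_1X$,
$$|X-Y|\le|p-\pi_1Y|+\sum_ip_i|X_i-Y_i| .$$
For each term on the right we distinguish $0$ from at least $\epsilon$, with error probability at most $0.04$. We pass if both checks report $0$.

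For the first term, the empirical distribution of $k$ prefixes has expected distance at most $\sum_i\sqrt{p_i/k}\le\sqrt{a/k}$ from $p$. By Markov's inequality, $O(a\epsilon^{-2})=O(\sqrt n\,\epsilon^{-3})$ samples suffice.

The second term vanishes if $b=1$. Otherwise $b\le2\epsilon\sqrt n$, and we run steps (1) and (2) of *TestBySubsequence*$(X,a,b,\epsilon)$. For each agreeing pair with prefix $i$, we simulate the wait using the known distribution $q_i=(Y_i+U)/2$. We report $0$ if the waits total at most $t+\Delta$. The proof of Theorem 3 applies with $q_i$ in place of $q$ for prefix $i$, since now $d_i=|X_i-Y_i|/2$. The cost is $O(a^{2/3}b^{1/3}\epsilon^{-4/3}+b\epsilon^{-4})=O(\sqrt n\,\epsilon^{-3})$.

This proves (2), and shows that $X=Y$ passes with probability at least $0.92$. Replacing $Y$ by $X$ as the source of $k$ samples changes this probability by at most $k|X-Y|$. Hence (1) holds for small enough $c$. ■

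## 5 A lower bound for testing independence

**Theorem 5** *Let $n\ge m\ge2$ and $\epsilon\le1/4$. Suppose an algorithm outputs PASS on every independent distribution over $[n]\times[m]$ and FAIL on every $\epsilon$-far one, each with probability at least $2/3$. Then it takes $\Omega(\min\{n,\,n^{2/3}m^{1/3}\epsilon^{-4/3}\})$ samples. For $\epsilon=1/6$ this is $\Omega(n^{2/3}m^{1/3})$.*

PROOF: Let the algorithm take $s\ge1$ samples. Put
$$n'=\lfloor n/2\rfloor,\qquad m'=\lfloor m/2\rfloor,\qquad \gamma=4\epsilon\le1,\qquad \lambda=100s/n'.$$
If $\lambda\ge1$ we are done, so assume $\lambda<1$.

We use prefixes $(i,\sigma)\in[n']\times\{\pm1\}$ and suffixes $(j,\tau)\in[m']\times\{\pm1\}$. The $4m'$ elements with a given $i$ form a *block*. For $z\in\{\pm1\}^{m'}$, define a distribution on a block by
$$V_z(\sigma,j,\tau)=\frac{1+\gamma\sigma\tau z_j}{4m'} .$$
Independently, make each block *heavy* with probability $\lambda/100$, and *light* otherwise. Heavy blocks have weight $1$ and light blocks have weight $\lambda$, so the total weight $\Lambda$ is at least $\lambda n'=100s$. Also give each block its own independent, uniformly random $z$.

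These choices define two distributions $F$ and $G$. Both select a block with probability proportional to its weight. Within the block, $F$ is uniform, while $G$ is uniform if the block is heavy and follows $V_z$ if it is light.

The distribution $F$ is independent. Summing over $\sigma$ or over $\tau$ cancels the perturbation in $V_z$, so $F=\pi_1G\times\pi_2G$. The number $H$ of heavy blocks has mean $s$. So with probability at least $0.96$ we have $H<25s$, and then
$$|G-F|=\gamma(1-H/\Lambda)>3\epsilon .$$
In that case $G$ is $\epsilon$-far. Indeed, $|G-X\times Y|\le\epsilon$ would give $|\pi_1G-X|\le\epsilon$ and $|\pi_2G-Y|\le\epsilon$, and hence $|G-F|\le3\epsilon$.

Take a Poisson number of samples with mean $\Lambda$, and run the algorithm on the first $s$. If there are too few, output FAIL. By Chebyshev's inequality this happens with probability at most $4/\Lambda\le0.04$. Averaged over the construction, the procedure passes $F$ with probability at least $2/3-0.04$, and passes $G$ with probability at most $1/3+0.04$. The gap exceeds $1/4$.

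Sort the samples into one list per block. This loses nothing, since pooling and shuffling the lists reproduces the distribution of the sample sequence. Given the construction, the lists are independent, and the length of each is Poisson with mean the weight of its block. The blocks were constructed independently, so after averaging the lists are independent and identically distributed.

Let $P_F$ and $P_G$ be the distributions of one list in the two cases. The gap gives $|P_G^{n'}-P_F^{n'}|\ge1/2$. By Section 2.1, $(1+\chi^2(P_G,P_F))^{n'}\ge5/4$, and so
$$\chi^2(P_G,P_F)\ge\frac{\ln(5/4)}{n'}\ge\frac1{5n'} . \tag{2}$$

**Lemma 6** $\chi^2(P_G,P_F)\le1200\,\gamma^4\lambda^3/m'$.

PROOF: Let $Q_k=\mathrm E_z[V_z^k]$ be the distribution of $k$ samples from a light block of $G$. For independent uniform $z,z'$, put $\rho=\frac1{m'}\sum_jz_jz'_j$. Summing over the elements $x$ of a block gives $\sum_xV_z(x)V_{z'}(x)/U(x)=1+\gamma^2\rho$. Since $\mathrm E[\rho]=0$, $\mathrm E[\rho^2]=1/m'$, and $|\rho|\le1$,
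$$\chi^2(Q_k,U^k)=\mathrm E\big[(1+\gamma^2\rho)^k\big]-1=\sum_{u=2}^k\binom ku\gamma^{2u}\,\mathrm E[\rho^u]\le\frac{2^k\gamma^4}{m'} .$$
For $k\le1$ the divergence is zero.

A block is heavy and receives $k$ samples with probability $h_k=\lambda/(100e\,k!)$. It is light and receives $k$ samples with probability $\ell_k\le\lambda^k/k!$. On lists of length $k$,
$$P_F=(h_k+\ell_k)U^k,\qquad P_G-P_F=\ell_k(Q_k-U^k).$$
Therefore
$$\chi^2(P_G,P_F)=\sum_{k\ge2}\frac{\ell_k^2}{h_k+\ell_k}\,\chi^2(Q_k,U^k)\le\frac{100e\,\gamma^4}{m'}\sum_{k\ge2}\frac{2^k\lambda^{2k-1}}{k!}\le100e(e^2-3)\,\frac{\gamma^4\lambda^3}{m'},$$
and $e(e^2-3)<12$. ■

Lemma 6 and inequality (2) give $\lambda^3\ge m'/(6000\,\gamma^4n')$. Hence $s=\lambda n'/100=\Omega(n^{2/3}m^{1/3}\epsilon^{-4/3})$. ■

## References

[1] M. Aliakbarpour, A. McGregor, J. Nelson, and E. Waingarten. Estimation of entropy in constant space with improved sample complexity. *Proc. NeurIPS*, 2022.

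[2] T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld, and P. White. Testing random variables for independence and identity. *Proc. 42nd FOCS*, 2001. Theorem numbers refer to the version of January 10, 2003.

[3] C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing conditional independence of discrete distributions. *Proc. 50th STOC*, 2018. arXiv:1711.11560.

[4] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *Proc. 25th SODA*, 2014. arXiv:1308.3946.

[5] S. Chatterjee. A new coefficient of correlation. *J. Amer. Statist. Assoc.*, 116:2009–2022, 2021.

[6] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price. Optimal testing of discrete distributions with high probability. *Proc. 53rd STOC*, 2021. arXiv:2009.06540.

[7] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *Proc. 57th FOCS*, 2016. arXiv:1601.05557.

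[8] O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. *ECCC*, TR16-015, 2016.

[9] J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 33:222–225, 1945.

[10] S. Hörmann and D. Strenger-Galvis. Quantifying and testing dependence to categorical variables. arXiv:2509.10268, 2025.

[11] I. Kim, S. Balakrishnan, and L. Wasserman. Minimax optimality of permutation tests. *Ann. Statist.*, 50, 2022. arXiv:2003.13208.

[12] R. Levi, D. Ron, and R. Rubinfeld. Testing properties of collections of distributions. *ECCC*, TR10-157, 2010.

[13] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 54:4750–4755, 2008.

[14] J. Seyfried, S. Sen, and M. Tomamichel. Testing (conditional) mutual information. *Proc. COLT*, 2025. arXiv:2506.03894.

[15] S. Suresh, S. K. Kattumannil, and S. Ghosh. A new categorical correlation measure. arXiv:2610.34932, 2026.

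[16] P. Svetlichnyy. Quantum and classical independence testing in Hellinger distance and mutual information. arXiv:2612.33670, 2026.
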